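# A Direct Proof of the Robust Re-formulation of Probabilistic Envelope Constraints

Claude

*Autonomous unpublished manuscript*

A probabilistic envelope constraint bounds, for every $s\ge 0$, the probability that an uncertain inequality is violated by more than $s$. Xu, Caramanis and Mannor (2012) re-formulated such constraints as deterministic comprehensive robust constraints, for linear inequalities whose noise is Gaussian, is ellipsoidal with a strictly increasing marginal distribution function, or is known only through its mean and a positive definite covariance. This paper gives a short, self-contained proof of that result. We show that the two constraints fail in the same way, namely when a single noise value satisfies two explicit inequalities. The only inequality we invoke is Cauchy–Schwarz, and the envelope need be neither monotone nor right-continuous. We also show that the original statements need three small corrections: one for envelopes that vanish near zero, one for noise with an atom at the origin, and one misplaced transpose. The tight probabilistic bounds from which the result was first derived follow as a corollary.

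*Subject classifications:* Programming: Stochastic; Probability: Distributions

## 1. Introduction

A chance constraint limits how often an uncertain inequality fails, but not by how much. To control both, Xu et al. (2012) introduced the *probabilistic envelope constraint*

$$\mathbb{P}\big[(\mathbf{a}+\boldsymbol{\delta}^r)^\top\mathbf{x}\ge b-s\big]\ge\mathfrak{P}(s),\qquad\forall s\ge 0,$$

where $\mathbf{x}$ is the decision, $\boldsymbol{\delta}^r$ is random noise, and $\mathfrak{P}$ is a prescribed envelope. Their main result, Theorems 4 to 6 of that paper, converts it into a *comprehensive robust constraint* in the sense of Ben-Tal et al. (2006). Such a constraint is deterministic, and bounds the violation at each noise value by a function of the size of the noise. The setting, which is also ours, is as follows.

**Condition 1 (General Setup).** The matrix $\Sigma$ is positive definite, and the noise follows one of three models. Each comes with a function $G$ on $\mathbb{R}^+$.

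- *Mean-variance model.* Every distribution with mean zero and covariance $\Sigma$ is admissible, and $G(\rho)=\rho^2/(1+\rho^2)$.
- *Gaussian model.* The noise is $\mathcal{N}(0,\Sigma)$, and $G=\Phi$.
- *Ellipsoidal model.* The noise is $H\boldsymbol{\zeta}^r$, where $H$ is square, $\Sigma=HH^\top$, and $\boldsymbol{\zeta}^r$ is spherically symmetric. Here $G=\Psi$, the distribution function of one coordinate of $\boldsymbol{\zeta}^r$, which is assumed strictly increasing.

The original proof has three stages. The first re-formulates a single chance constraint, and for the mean-variance model it quotes the sharp multivariate Chebyshev inequality of Marshall and Olkin (1960). The second takes a robust constraint with a monotone penalty $t$ and derives probability bounds in terms of the generalized inverse $t^{-1}$, by an argument in each direction that exchanges violation levels for noise radii. The third sets $t=\mathfrak{P}^{-1}\circ G$ and computes the generalized inverse of this generalized inverse. That computation uses monotonicity and right-continuity of $\mathfrak{P}$, and treats infinite values separately.

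Our proof removes the second and third stages, and replaces the quoted inequality by two short moment computations. Call a noise value $\mathbf{v}$ a *witness at level $s$* if it violates the inequality by more than $s$ while $G(\|\mathbf{v}\|_{\Sigma^{-1}})\le\mathfrak{P}(s)$. By the definition of an infimum, the robust constraint says that there is no witness. In the mean-variance model, a distribution that breaks the envelope supplies a witness, namely its conditional mean given failure. Conversely, a non-zero witness, moved slightly towards the origin, is an atom of a distribution that breaks the envelope. In the other two models a one-dimensional calculation suffices.

The argument works for arbitrary envelopes with the same ranges as in the original: $[0,1)$ in the mean-variance model and $[1/2,1)$ otherwise. It gives the original Gaussian statement unchanged. The original mean-variance statement is false when $\mathfrak{P}$ vanishes near zero, and the ellipsoidal one, even after a transpose is corrected, is false when $\mathfrak{P}(0)<\Psi(0)$. We prove both statements in every other case, and give an exact re-formulation in these two cases as well.

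Several ingredients are known. The scalar reduction of a chance constraint under ellipsoidal noise is standard (e.g., Calafiore and El Ghaoui 2006). The distribution we construct is the usual extremal one for the Marshall–Olkin inequality; see Proposition 6.6 of Kuhn et al. (2024). Applying Cauchy–Schwarz to an indicator is a classical way to prove Cantelli's inequality, and moments restricted to the failure event underlie the Chebyshev bounds of Vandenberghe et al. (2007). Reading a penalty as a nested family of uncertainty sets is also familiar (Ben-Tal et al. 2010, Xu et al. 2012). Our contribution is to combine these so that one passes directly between the two constraints. In particular, we never evaluate a worst-case probability. We therefore need neither the nearest point of the failure set nor the limiting sequence of distributions that appear in the proof of the Marshall–Olkin inequality given by Kuhn et al. (2024).

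The closest later work we know of is Yang and Xu (2016), who extend the mean-variance theory to constraints that are quasi-convex in the noise. Remark 1 shows that our proof also covers continuous constraints of this kind.

**Organization**

Section 2 states the two constraints and gives the examples that force the corrections. Section 3 defines witnesses and states the results. The complete proofs are in Appendix A.

**Notation**

As in Xu et al. (2012), vectors are boldface and random variables carry a superscript $r$. Theorem numbers and statements from that paper refer to the authors' manuscript version. We abbreviate $\|\mathbf{v}\|_{\Sigma^{-1}}=\sqrt{\mathbf{v}^\top\Sigma^{-1}\mathbf{v}}$ to $\|\mathbf{v}\|$, so that Cauchy–Schwarz reads

$$(\mathbf{u}^\top\mathbf{v})^2\le(\mathbf{u}^\top\Sigma\mathbf{u})\,\|\mathbf{v}\|^2.\tag{1}$$

We write $\boldsymbol{\delta}^r\sim(0,\Sigma)$ for a random vector with mean zero and covariance $\Sigma$. The standard normal distribution function is $\Phi$, and $\mathbb{R}^+=[0,\infty)$. For any function $\mathfrak{P}$ on $\mathbb{R}^+$ we set

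$$\mathfrak{P}^{-1}(p)\triangleq\inf\{s\ge0\mid\mathfrak{P}(s)\ge p\},\qquad\inf\emptyset=+\infty.$$

## 2. Formulation and motivating examples

Fix $\mathbf{a},\mathbf{x}\in\mathbb{R}^n$ and $b\in\mathbb{R}$. The violation caused by a noise value $\boldsymbol{\delta}$ is

$$L(\boldsymbol{\delta})\triangleq b-(\mathbf{a}+\boldsymbol{\delta})^\top\mathbf{x}.$$

The **probabilistic envelope constraint** is

$$\mathbb{P}\big[L(\boldsymbol{\delta}^r)\le s\big]\ge\mathfrak{P}(s)\quad\text{for all }s\ge0\text{ and all admissible }\boldsymbol{\delta}^r.\tag{2}$$

In the mean-variance model this is the same as bounding the infimum of the probability over $\boldsymbol{\delta}^r\sim(0,\Sigma)$. The **comprehensive robust constraint** at a point $\boldsymbol{\delta}\in\mathbb{R}^n$ is

$$L(\boldsymbol{\delta})\le\mathfrak{P}^{-1}\big(G(\|\boldsymbol{\delta}\|)\big).\tag{3}$$

For non-decreasing, right-continuous envelopes, Theorems 4 to 6 of Xu et al. (2012) assert that (2) holds if and only if (3) holds for all $\boldsymbol{\delta}$. The next three examples show where this must be amended. They are not used in the proofs.

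### 2.1. Example 1: An envelope that vanishes near zero

In the mean-variance model, let $\mathfrak{P}$ be any non-decreasing envelope with $\mathfrak{P}(s_0)=0$ for some $s_0>0$. Take $\mathbf{x}=0$ and $b=s_0$, so that $L\equiv s_0$. Then (2) holds, but (3) at $\boldsymbol{\delta}=0$ reads $s_0\le0$. The difficulty is not confined to $\mathbf{x}=0$. For $\mathfrak{P}\equiv0$, every $\mathbf{x}$ satisfies (2), whereas (3) at the origin demands $\mathbf{a}^\top\mathbf{x}\ge b$.

### 2.2. Example 2: An atom at the origin

In the ellipsoidal model, let $\mathfrak{P}$ be any right-continuous envelope with $1/2\le\mathfrak{P}(0)<\Psi(0)$. Then $\mathfrak{P}<\Psi(0)$ on some interval $[0,s_0]$ with $s_0>0$, so the right side of (3) is always at least $s_0$. With $\mathbf{x}=0$ and $b=s_0$, Constraint (3) holds everywhere, while (2) fails at $s=0$.

The original hypotheses allow this. Let $\boldsymbol{\zeta}^r$ be $0$ with probability $1/2$ and $\mathcal{N}(0,2I_n)$ otherwise. Its covariance is $I_n$, and $\Psi$ is strictly increasing with $\Psi(0)=3/4$, so we may take $\mathfrak{P}\equiv1/2$.

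### 2.3. Example 3: The transpose

The original ellipsoidal statement has $\Sigma=H^\top H$ in place of $HH^\top$. Take

$$H=\begin{pmatrix}0&2\\1&0\end{pmatrix},\quad\boldsymbol{\zeta}^r\sim\mathcal{N}(0,I_2),\quad\mathbf{a}=0,\quad b=-1,\quad\mathbf{x}=(1,0)^\top,\quad\mathfrak{P}\equiv\Phi(1).$$

With $\Sigma=H^\top H$, Constraint (3) requires $\delta_1\ge-1$ whenever $\delta_1^2+\delta_2^2/4\le1$, which is true. Yet the probability in (2) at $s=0$ is $\Phi(1/2)<\Phi(1)$.

## 3. Deterministic re-formulation via witnesses

In this section we state the main results. Condition 1 is in force throughout.

### 3.1. Witnesses

A point $\mathbf{v}\in\mathbb{R}^n$ is a *witness at level* $s\ge0$ if

$$L(\mathbf{v})>s\qquad\text{and}\qquad G(\|\mathbf{v}\|)\le\mathfrak{P}(s).\tag{4}$$

LEMMA 1. *Constraint (3) fails at $\mathbf{v}$ if and only if $\mathbf{v}$ is a witness at some level.*

*Proof:* The number $L(\mathbf{v})$ exceeds the infimum of $\{s\ge0\mid\mathfrak{P}(s)\ge G(\|\mathbf{v}\|)\}$ if and only if it exceeds some element of that set. Q.E.D.

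### 3.2. Re-formulation in the three models

It remains to match witnesses with failures of (2). Doing so gives the following theorems, none of which assumes any regularity of the envelope.

THEOREM 1 **(Mean-Variance Model)**. *Let $\mathfrak{P}:\mathbb{R}^+\to[0,1)$ be any function. Then*

$$\inf_{\boldsymbol{\delta}^r\sim(0,\Sigma)}\mathbb{P}\big[(\mathbf{a}+\boldsymbol{\delta}^r)^\top\mathbf{x}\ge b-s\big]\ge\mathfrak{P}(s),\quad\forall s\ge0,$$

*holds if and only if*

$$(\mathbf{a}+\boldsymbol{\delta})^\top\mathbf{x}\ge b-\mathfrak{P}^{-1}\left(\frac{\|\boldsymbol{\delta}\|^2}{1+\|\boldsymbol{\delta}\|^2}\right),\quad\forall\boldsymbol{\delta}\ne0.$$

*If $\mathfrak{P}(s)>0$ for all $s>0$, the equivalence remains true with $\boldsymbol{\delta}=0$ included.*

THEOREM 2 **(Gaussian Model)**. *Let $\mathfrak{P}:\mathbb{R}^+\to[1/2,1)$ be any function, and let $\boldsymbol{\delta}^r\sim\mathcal{N}(0,\Sigma)$. Then (2) holds if and only if*

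$$(\mathbf{a}+\boldsymbol{\delta})^\top\mathbf{x}\ge b-\mathfrak{P}^{-1}\big(\Phi(\|\boldsymbol{\delta}\|)\big),\quad\forall\boldsymbol{\delta}\in\mathbb{R}^n.$$

THEOREM 3 **(Ellipsoidal Model)**. *Let $\mathfrak{P}:\mathbb{R}^+\to[1/2,1)$ be any function. Let $\boldsymbol{\delta}^r=H\boldsymbol{\zeta}^r$, with $\Sigma=HH^\top$ and $\Psi$ strictly increasing as in Condition 1. Then (2) holds if and only if $\mathbf{a}^\top\mathbf{x}\ge b$ and*

$$(\mathbf{a}+\boldsymbol{\delta})^\top\mathbf{x}\ge b-\mathfrak{P}^{-1}\big(\Psi(\|\boldsymbol{\delta}\|)\big),\quad\forall\boldsymbol{\delta}\in\mathbb{R}^n.$$

*If $\mathfrak{P}(0)\ge\Psi(0)$, and in particular if $\Psi$ is continuous at $0$, the condition $\mathbf{a}^\top\mathbf{x}\ge b$ may be omitted.*

Theorem 2 contains Theorem 5 of Xu et al. (2012). The last sentences of Theorems 1 and 3 give their Theorems 4 and 6, the latter with the transpose corrected. By Examples 1 and 2, those statements fail, for suitable data, for every non-decreasing right-continuous envelope that these sentences exclude.

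REMARK 1. Theorem 1, read as an equivalence between (2) and (3), holds for every continuous $L:\mathbb{R}^n\to\mathbb{R}$ whose sets $\{L>s\}$ are convex. This is the type of non-linearity studied by Yang and Xu (2016). Beyond continuity, the proof uses linearity only to see that an integrable random vector with values in $K=\{L>s\}$ has its mean $\mathbf{v}$ in $K$. This is true of any open convex $K$. Otherwise, separation gives $\mathbf{u}$ with $\mathbf{u}^\top\mathbf{w}>\mathbf{u}^\top\mathbf{v}$ for all $\mathbf{w}\in K$, and taking expectations yields a contradiction.

### 3.3. Probabilistic bounds

Theorems 1 to 3 of Xu et al. (2012) start from a penalty and find the envelope that it enforces. They are intermediate steps in the original proof. Here they follow from the main result, with the corresponding corrections.

COROLLARY 1. *Let $t:\mathbb{R}^+\to[0,+\infty]$ be non-decreasing, with $t(0)=0$ and $t(\rho)\to\infty$ as $\rho\to\infty$. Put $t^{-1}(s)\triangleq\sup\{\rho\ge0\mid t(\rho)\le s\}$ and $\mathfrak{P}(s)=G(t^{-1}(s))$. In the Gaussian and ellipsoidal models, (2) holds if and only if*

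$$(\mathbf{a}+\boldsymbol{\delta})^\top\mathbf{x}\ge b-t(\|\boldsymbol{\delta}\|)\tag{5}$$

*for all $\boldsymbol{\delta}\in\mathbb{R}^n$. In the mean-variance model, (2) holds if and only if (5) holds for all $\boldsymbol{\delta}\ne0$, and the origin may be included if $t$ is continuous at $0$.*

## 4. Conclusion

Under Condition 1, a probabilistic envelope constraint and its robust re-formulation both amount to the absence of witnesses, apart from the behavior at the origin described in Theorems 1 and 3. Since the comparison is made at one violation level at a time, the shape of the envelope plays no role in it. The probabilistic content reduces to one conditional mean and one mixture distribution in the mean-variance model, and to one marginal distribution in the other two.

## Appendix A: Proofs of results in Section 3

### A.1. Proof of Theorem 1

By Lemma 1, the first assertion says that (2) fails if and only if there is a non-zero witness.

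*From a distribution to a witness.* Suppose (2) fails for some $s$ and some $\boldsymbol{\delta}^r\sim(0,\Sigma)$. Let $A$ be the event $\{L(\boldsymbol{\delta}^r)>s\}$, and put $q=\mathbb{P}[A]$ and $p=1-q$. Then $p<\mathfrak{P}(s)<1$, so $q>0$. Define

$$\mathbf{v}=\mathbb{E}[\boldsymbol{\delta}^r\mid A].$$

Since $L$ is affine, $L(\mathbf{v})=\mathbb{E}[L(\boldsymbol{\delta}^r)\mid A]>s$. The variable $y^r=\mathbf{v}^\top\Sigma^{-1}\boldsymbol{\delta}^r$ has mean zero and variance $\|\mathbf{v}\|^2$, and the indicator $1_A$ has variance $pq$. By Cauchy–Schwarz,

$$q\|\mathbf{v}\|^2=\mathbb{E}\big[y^r(1_A-q)\big]\le\|\mathbf{v}\|\sqrt{pq}.$$

Hence $\|\mathbf{v}\|^2\le p/q$, that is, $G(\|\mathbf{v}\|)\le p<\mathfrak{P}(s)$. Both inequalities in (4) are thus strict, so every point near $\mathbf{v}$ is a witness. In particular, there is a non-zero one.

*From a witness to a distribution.* Let $\mathbf{v}\ne0$ be a witness at level $s$. After multiplying $\mathbf{v}$ by a number slightly less than $1$, we still have $L(\mathbf{v})>s$, and $p\triangleq G(\|\mathbf{v}\|)$ satisfies $0<p<\mathfrak{P}(s)$. Put $q=1-p$. Since $q/p=\|\mathbf{v}\|^{-2}$, Inequality (1) shows that

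$$C=\Sigma-\frac qp\,\mathbf{v}\mathbf{v}^\top$$

is positive semidefinite. Let $\boldsymbol{\delta}^r$ equal $\mathbf{v}$ with probability $q$, and otherwise be drawn from the (degenerate) Gaussian $\mathcal{N}(-q\mathbf{v}/p,\;C/p)$. Its mean is zero and its second moment is

$$q\,\mathbf{v}\mathbf{v}^\top+\frac{q^2}{p}\,\mathbf{v}\mathbf{v}^\top+C=\Sigma.$$

It is therefore admissible, and $\mathbb{P}[L(\boldsymbol{\delta}^r)\le s]\le p<\mathfrak{P}(s)$. Thus (2) fails.

*The origin.* Suppose $\mathfrak{P}(s)>0$ for all $s>0$. If (3) fails at $0$, then $L(0)>0$, and every sufficiently small $\mathbf{v}$ is a witness at level $L(0)/2$. So (3) also fails at a non-zero point, and including the origin changes nothing. Q.E.D.

### A.2. Proof of Theorem 2 and Theorem 3

Theorem 2 is the case $H=\Sigma^{1/2}$, $\boldsymbol{\zeta}^r\sim\mathcal{N}(0,I_n)$ of Theorem 3, so we prove the latter. If $\mathbf{x}=0$, then $L$ is constant and both sides of the equivalence say $L(0)\le0$. Otherwise, put

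$$\sigma=\sqrt{\mathbf{x}^\top\Sigma\mathbf{x}}>0,\qquad z_s=\frac{s-L(0)}{\sigma}.$$

Since $H^\top\mathbf{x}/\sigma$ is a Euclidean unit vector, spherical symmetry gives

$$\mathbb{P}\big[L(H\boldsymbol{\zeta}^r)\le s\big]=\Psi(z_s).$$

For $z<0$, strict monotonicity and symmetry give $\Psi(z)<\Psi(z/2)\le1/2$. Hence (2) at $s=0$ forces $z_0\ge0$, which is $\mathbf{a}^\top\mathbf{x}\ge b$. Both sides of the equivalence thus imply this inequality, so we may assume it. Then $z_s\ge0$ for all $s\ge0$.

By (1), the maximum of $L$ on the sphere $\|\mathbf{v}\|=\rho$ is $L(0)+\sigma\rho$, attained at $\mathbf{v}=-\rho\Sigma\mathbf{x}/\sigma$. Therefore

$$\begin{aligned}\text{there is a witness at level }s&\iff\Psi(\rho)\le\mathfrak{P}(s)\text{ for some }\rho>z_s\\&\iff\Psi(z_s)<\mathfrak{P}(s).\end{aligned}$$

The last step holds because $\Psi$ is strictly increasing and, as a distribution function, right-continuous. The final condition says that (2) fails at $s$, so Lemma 1 gives the equivalence.

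Finally, if $\mathfrak{P}(0)\ge\Psi(0)$, then $\mathfrak{P}^{-1}(\Psi(0))=0$, and (3) at the origin is itself the inequality $\mathbf{a}^\top\mathbf{x}\ge b$. This applies when $\Psi$ is continuous at $0$, since symmetry then gives $\Psi(0)=1/2$. Q.E.D.

### A.3. Proof of Corollary 1

We have $0\le t^{-1}(s)<\infty$, and $G$ is strictly increasing. Hence $G(0)\le\mathfrak{P}(s)<1$, and (4) reads $L(\mathbf{v})>s$ and $\|\mathbf{v}\|\le t^{-1}(s)$.

If (5) fails at $\mathbf{v}$, then $\mathbf{v}$ is a witness at level $t(\|\mathbf{v}\|)$. Conversely, let $\mathbf{v}$ be a witness at level $s$, and take $\lambda\in(0,1)$ so close to $1$ that $L(\lambda\mathbf{v})>s$. Either $\mathbf{v}=0$ or $\|\lambda\mathbf{v}\|<t^{-1}(s)$, and in both cases $t(\|\lambda\mathbf{v}\|)\le s$. Hence (5) fails at $\lambda\mathbf{v}$.

Both passages keep non-zero points non-zero, so Lemma 1 and Theorems 1 to 3 give the equivalences. If $t$ is continuous at $0$, then (5) extends to the origin by letting $\boldsymbol{\delta}\to0$. Q.E.D.
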